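\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}

\begin{document}

\title{On a deterministic integral system for irreversible investment\\ in many substitutable capital goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon irreversible investment in any number of interacting capital goods, owned by one firm or by competing firms. Uncertainty is a regular one-dimensional diffusion with inaccessible endpoints, and profits satisfy growth and integrability conditions. Suppose that every marginal profit is nonincreasing in every capacity and that no purchase is overdue at time zero. We prove that a single firm then has an optimal plan which is a function of the running maximum of the diffusion, and that this function solves a deterministic problem. Neither joint concavity nor monotonicity in the state is needed. From an arbitrary initial state, the best such plan earns at least half of the optimal gain if marginal profits increase with the state.

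For asymmetric competing firms whose profits are concave in their own capacities, the same two hypotheses yield an open-loop Nash equilibrium of this form. Its free-boundary solves a system of integral equations and inequalities, which extends the one-good equation of Ferrari [\textit{Ann. Appl. Probab.} \textbf{25} (2015) 150--176]. The reduction can fail if a purchase is overdue, or if one good has both a substitute and a complement. We apply it to linear Cournot competition with different investment costs and to portfolios of indivisible projects.
\end{abstract}

\noindent\textit{MSC:} 93E20, 91A15, 60G40, 60J60, 91B70.\\
\textit{Keywords:} integral equation, free-boundary, irreversible investment, multidimensional singular control, singular control games, running maximum, submodularity.

\section{Introduction}

This paper concerns irreversible investment in $n$ interacting capital goods, that is, the singular control problem
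\begin{equation}\label{intro1}
\sup_{\nu}\E\biggl\{\int_0^\infty e^{-rt}\pi\bigl(X(t),c+\nu(t)\bigr)\,dt-\sum_{i=1}^nk_i\int_0^\infty e^{-rt}\,d\nu_i(t)\biggr\},
\end{equation}
and the game that arises when the goods belong to competing firms. The process $X$ is a regular one-dimensional diffusion and each $\nu_i$ is nondecreasing. When the goods are substitutes and no purchase is overdue at time zero (Definition~\ref{types}), we obtain a solution $\nu(t)=b(M(t))$, where $M$ is the running maximum of $X$. The nondecreasing curve $b=(b_1,\dots,b_n)$ satisfies, for each $i$,
\begin{equation}\label{intro2}
\psi(z)\int_z^{\ux}\biggl(\int_{\lx}^w\pi_i\bigl(y,c+b(w)\bigr)\psi(y)\,m(dy)\biggr)\frac{s(dw)}{\psi^2(w)}\le k_i,
\quad\text{with equality where $b_i$ increases.}
\end{equation}
In this formula $\pi_i$ is the marginal profit that good $i$ brings to its owner, $(\lx,\ux)$ is the state space, $s$ and $m$ are the scale and speed measures, and $\psi$ is the increasing $r$-harmonic function of $X$. A free-boundary problem in $n+1$ variables is thus replaced by a deterministic system for $n$ functions of one variable.

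For $n=1$, (\ref{intro2}) with equality is the equation of Ferrari \cite{Fer}. He derived it from the representation theorem of Bank and El Karoui \cite{BEK} and from the joint law of $X$ and $M$ at an exponential time \cite{CFS}. Subsequent work has enriched the uncertainty, with jumps \cite{FS} or with several factors \cite{DaF,DFF,JKPR}, and has kept a single capital good.

Less is known about several interacting controls. For complementary goods the structure of the optimal policy is described in \cite{EVM}, and explicit solutions in separable settings appear in \cite{CFR,FFRR}. Open-loop equilibria have been computed for firms that share one technology \cite{BP,Bal,Gre,Steg}. They rest on Leahy's principle that a firm may invest as if its rivals would never invest again \cite{BK,Lea}. For asymmetric players, \cite{DiF} proves existence under strategic complementarity. We know of no earlier solution for general asymmetric substitutes.

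The difficulty is that the value of an extra unit of one good need not increase with $X$, even when its marginal profit does. A rise in $X$ brings closer the purchase of the other goods, and these depress its return. The monotonicity that makes $M$ a sufficient statistic in \cite{Fer} is therefore lost. With just two mutually exclusive projects it can be optimal to invest after a \emph{fall} in $X$, as D\'ecamps, Mariotti and Villeneuve \cite{DMV} showed in a model of Dixit \cite{Dix}.

Our starting point is that $X$ passes, on its way up, through every level above its initial value to which it can later fall back, and it does so with less capital installed. For substitutes, what was not worth buying on the way up turns out not to be worth buying on the way down. Under the standing Assumption~\ref{standing}, this leads to the following results.
\begin{itemize}
\item For one firm with substitutable goods and no overdue purchase, (\ref{intro1}) is equivalent to a deterministic investment problem in which the record level plays the part of time (Theorem~\ref{onefirm}). The profit need not be jointly concave. The optimal gain is the largest line integral of one-good option values along a monotone path in capacity space. For other initial states we give deterministic upper and lower bounds.
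\item For any number of firms, with profits concave in their own goods, system (\ref{intro2}) has a solution, and we determine exactly when $b(M)$ is an open-loop equilibrium (Theorem~\ref{game}). This is so if each good is either of substitute type with no overdue purchase, or of complement type. Under a strict monotonicity condition it is the only equilibrium.
\item Neither the restriction on the interactions nor that on the initial state can be dropped (Proposition~\ref{mixed} and Remark~\ref{overdue}).
\end{itemize}

For one good, the equation of \cite{Fer} can be differentiated into an algebraic one. For substitutes the integral form is essential. There may be ranges of record levels on which a firm abstains although the one-good rule tells it to invest, so that Leahy's principle fails. These ranges correspond to the blocked intervals of Arrow's deterministic theory \cite{Arr}. They occur already in the linear Cournot duopoly, as soon as one investment cost is more than twice the other.

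Besides the joint law of \cite{CFS}, whose use in this context is Ferrari's idea, we borrow two tools. These are the first-order conditions of \cite{BR,RS,Steg} and the device of dividing a reward by $\psi$ \cite{BL}.

Section~\ref{model} sets up the problems. Section~\ref{main} contains the main theorems and their proofs. Section~\ref{examples} treats Cournot competition and indivisible projects.

\section{The investment problems}\label{model}

Let $X$ be a regular diffusion without killing on $\I=(\lx,\ux)$, which does not reach the endpoints in finite time. We use its augmented filtration $(\mathcal F_t)$ and write $\E_x$ for expectation when $X(0)=x$. The generator is $\frac{d}{dm}\frac{d}{ds}$, and we assume that $m$ has no atoms. Fix $r>0$. Let $T_z$ be the hitting time of $z$, and let $\psi>0$ be the increasing function with $\E_x\{e^{-rT_z}\}=\psi(x)/\psi(z)$ for $x\le z$. The process $e^{-rt}\psi(X(t))$ is a supermartingale.

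Put $M(t)=\sup_{u\le t}X(u)$. For a function $h$ on $\I$ define
\[
\hat h(z):=\frac{\int_{\lx}^zh(y)\psi(y)\,m(dy)}{\int_{\lx}^z\psi(y)\,m(dy)},
\qquad
\rho(dz):=\biggl(\int_{\lx}^z\psi\,dm\biggr)\frac{s(dz)}{\psi^2(z)}.
\]
If $h$ has further arguments, the hat acts on the first one. The joint law in \cite{CFS}, page 185 (see also \cite{Fer}), says that
\begin{equation}\label{law}
\E_x\biggl\{\int_0^\infty e^{-rt}h\bigl(X(t),M(t)\bigr)\,dt\biggr\}=\psi(x)\int_x^{\ux}\hat h(z,z)\,\rho(dz)
\end{equation}
for nonnegative or integrable Borel $h$. In particular $\rho((x,\ux))=1/(r\psi(x))$. The measure $\rho$ has no atoms and charges every open interval. If $h$ is nondecreasing, so is $\hat h$.

There are $n$ capital goods, with initial capacities $c\in\R^n_+$ and unit prices $k_i$. Each good belongs to one of $N$ firms, and firm $\ell$ has operating profit $\pi^\ell(y,\cdot)$, a function of all capacities. A \emph{plan} is an adapted, left-continuous, nondecreasing $\R^n_+$-valued process $\nu$ with $\nu(0)=0$. Inequalities and truncations of vectors are understood coordinatewise.

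Since $\int_0^\infty e^{-rt}d\nu_i=r\int_0^\infty e^{-rt}\nu_i\,dt$, we write costs as flows. For $a\in\R_+^n$, let $a^{\ell}$ be $a$ with the coordinates owned by firm $\ell$ set to zero, and put
\begin{gather*}
g^\ell(y,a):=\pi^\ell(y,c+a)-\pi^\ell(y,c+a^\ell)-r\,k\cdot(a-a^\ell),\\
\J^\ell_x(\nu):=\E_x\biggl\{\int_0^\infty e^{-rt}g^\ell\bigl(X(t),\nu(t)\bigr)\,dt\biggr\}.
\end{gather*}
Thus $\J^\ell_x$ is the gain of firm $\ell$ over never investing. If firm $\ell$ owns good $i$, the net marginal profit of that good is
\[
f_i(y,a):=\frac{\partial g^\ell}{\partial a_i}(y,a)=\pi_i(y,c+a)-rk_i.
\]

\begin{assumption}\label{standing}
The function $f=(f_1,\dots,f_n)$ exists and is continuous on $\I\times\R^n_+$. There is a continuous nondecreasing $B\colon\I\to[1,\infty)$ such that:
\begin{enumerate}
\item $f_i(y,a)\le0$ whenever $a_i=\max_ja_j\ge B(y)$;
\item for all $x\in\I$ and $p\ge1$,
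\[
\E_x\biggl\{\int_0^\infty e^{-rt}B(M(t))\max_{a\in[0,pB(M(t))]^n}|f(X(t),a)|\,dt\biggr\}<\infty.
\]
\end{enumerate}
\end{assumption}

By (\ref{law}) and the second condition, $\hat f$ is finite and continuous. The same condition justifies all uses of dominated convergence and of Fubini's theorem below.

Call a plan \emph{moderate} if $\nu_i\le B(M)$ for all $i$. If the rivals of a firm invest moderately, the first condition shows that truncating its own components at a level $q\ge B(M(t))$ gives a profit flow which is nonincreasing in $q$. Hence its gain is well defined in $[-\infty,\infty)$ for every plan, and truncation at $B(M)$ does not lower it.

An (open-loop) \emph{equilibrium} is a moderate plan such that no firm can increase its gain by replacing its own components by those of any other plan. For closed-loop equilibria, which we do not consider, see \cite{BP,Steg2}. When $N=1$ we drop the index $\ell$ and set $G(x):=\sup_\nu\J_x(\nu)$.

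\begin{definition}\label{types}
Good $i$ is of \emph{substitute type} if $f_i(y,a)$ is nonincreasing in every $a_j$, including $a_i$. It is of \emph{complement type} if $f_i(y,a)$ is nondecreasing in $y$ and in every $a_j$ with $j\ne i$. We say that \emph{no purchase of good $i$ is overdue} at $x$ if
\begin{equation}\label{W}
\hat f_i(z,0)\le0\qquad\text{for all }z\le x.
\end{equation}
\end{definition}

When $f_i$ increases with $y$, condition (\ref{W}) reduces to $\hat f_i(x,0)\le0$. It then says that $c_i$ is at least the free-boundary of \cite{Fer} at $x$, computed with the other capacities frozen. For a good of substitute type, (\ref{W}) remains true when capacities are raised.

Finally, let $\B_x$ be the set of left-continuous nondecreasing $b\colon[x,\ux)\to\R^n_+$ with $b(x)=0$ and $b_i\le B$ for all $i$. For $b\in\B_x$ the process $b(M)$ is a moderate plan, with initial jump $b(x+)$.

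\section{The optimal solution and the integral system for the free-boundary}\label{main}

\subsection{One firm}

Let $N=1$ and let all goods be of substitute type. Then $g(y,0)=0$ and
\begin{equation}\label{DR}
g(y,a'+d)-g(y,a')\le g(y,a+d)-g(y,a),\qquad 0\le a\le a',\quad d\ge0.
\end{equation}
This inequality passes to $\hat g$. It does not imply that $g(y,\cdot)$ is concave. Consider the deterministic problem
\begin{equation}\label{det}
D(x):=\sup_{b\in\B_x}\int_x^{\ux}\hat g\bigl(z,b(z)\bigr)\,\rho(dz).
\end{equation}
By (\ref{law}), $G^\uparrow(x):=\psi(x)D(x)$ is the best gain from a plan $b(M)$. Let $G^\downarrow(x)$ be the best gain from a bounded plan that is a function of the running minimum. Applying (\ref{law}) to $-X$ shows that it too is the value of a deterministic problem. Put also
\[
H_i(x,a):=\sup_{y\ge x}\int_y^{\ux}\hat f_i(z,a)\,\rho(dz).
\]
Then $\psi(x)H_i(x,a)$ is the value of the option to buy one marginal unit of good $i$ at an upper trigger, with all capacities frozen at $c+a$. A \emph{staircase} is a path from $0$ made of finitely many segments in the positive coordinate directions.

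\begin{theorem}\label{onefirm}
Let Assumption~\ref{standing} hold, let $N=1$, and let all goods be of substitute type. Fix $x\in\I$.
\begin{enumerate}
\item[(i)] Problem (\ref{det}) has a maximizer $b$, and
\begin{equation}\label{path}
D(x)=\sup_{\text{staircases }\gamma}\ \int_\gamma\sum_{i=1}^nH_i(x,a)\,da_i.
\end{equation}
\item[(ii)] Suppose that no purchase is overdue at $x$ or, more generally, that $D(u)=D(x)$ for all $u<x$. Then $G(x)=\psi(x)D(x)$, and $b(M)$ is optimal among all plans.
\item[(iii)] For every $x$ one has $G^\uparrow(x)\le G(x)\le G^\uparrow(x)+G^\downarrow(x)$. If $f$ is nondecreasing in $y$, then $G(x)\le2G^\uparrow(x)$.
\end{enumerate}
\end{theorem}

For $n=1$, (\ref{path}) is the classical decomposition of the firm's growth option into options on marginal units \cite{BK,Pin}. For $n\ge2$, parts (i) and (ii) say that it is enough to choose the best order of the units.

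The proof rests on two lemmas. For $u\in[\lx,\ux)$ and $a\in\R^n_+$, set
\[
\Gamma_u(a):=\sup_b\int_{\I}\bigl[\hat g(z,a+b(z))-\hat g(z,a)\bigr]\rho(dz).
\]
Here $b\colon\I\to\R_+^n$ ranges over the bounded, left-continuous, nondecreasing functions that vanish on $(\lx,u]$ and near $\lx$. By (\ref{DR}), $0\le\Gamma_u(a)\le\Gamma_u(0)$. For $u\in\I$, truncation at $B$ gives $\Gamma_u(0)\le D(u)$, and truncation at large constants gives the opposite inequality. Therefore
\begin{equation}\label{GD}
\Gamma_u(0)=D(u)<\infty\quad\text{for }u\in\I,\qquad\Gamma_{\lx}(0)=\lim_{u\downarrow\lx}D(u),
\end{equation}
and $D$ is nonincreasing. By (\ref{law}), the gain from moving from $a$ to $a'$ in state $y$ and never investing again is
\begin{equation}\label{Delta}
\Delta(y;a,a'):=\psi(y)\int_y^{\ux}\bigl[\hat g(z,a')-\hat g(z,a)\bigr]\rho(dz).
\end{equation}

\begin{lemma}\label{exchange}
If $y\in\I$, $y\ge u$ and $a\le a'$, then
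\[
\frac{\Delta(y;a,a')}{\psi(y)}+\Gamma_u(a')\le\Gamma_u(a).
\]
\end{lemma}

\begin{proof}
Take $b$ as in the definition of $\Gamma_u(a')$. The function $\tilde b:=b+(a'-a)\mathbf 1_{(y,\ux)}$ is allowed in the definition of $\Gamma_u(a)$. We claim that
\[
\hat g(z,a+\tilde b(z))-\hat g(z,a)\ge\hat g(z,a'+b(z))-\hat g(z,a')+\bigl[\hat g(z,a')-\hat g(z,a)\bigr]\mathbf 1_{\{z>y\}}.
\]
For $z>y$ this is an identity, and for $z\le y$ it is (\ref{DR}). Integrate with respect to $\rho$ and take the supremum over $b$.
\end{proof}

Call a plan \emph{simple} if it takes values in a finite set.

\begin{lemma}\label{upper}
If a simple plan $\nu$ jumps only at times when $X\ge u$, then $\J_x(\nu)\le\psi(x)\Gamma_u(0)$.
\end{lemma}

\begin{proof}
We may assume that $\Gamma_u(0)<\infty$. Let $\tau_j$ be the $j$th jump time, with $\tau_j=\infty$ if there is none. The number of jumps is bounded. Put $a_0=0$ and $a_j=\nu(\tau_j+)$, which is $\mathcal F_{\tau_j}$-measurable. Then
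\[
g(X(t),\nu(t))=\sum_j\bigl[g(X(t),a_j)-g(X(t),a_{j-1})\bigr]\mathbf 1_{\{t>\tau_j\}}.
\]
Let $Y_j:=e^{-r\tau_j}\psi(X(\tau_j))$. All terms indexed by $j$ are taken to be zero on $\{\tau_j=\infty\}$. The strong Markov property and Lemma~\ref{exchange} give
\[
\J_x(\nu)=\sum_j\E_x\bigl\{e^{-r\tau_j}\Delta(X(\tau_j);a_{j-1},a_j)\bigr\}
\le\sum_j\E_x\bigl\{Y_j[\Gamma_u(a_{j-1})-\Gamma_u(a_j)]\bigr\}.
\]
By optional sampling, $\E_x\{Y_{j+1}\Gamma_u(a_j)\}\le\E_x\{Y_j\Gamma_u(a_j)\}$. The last sum is therefore at most $\E_x\{Y_1\}\Gamma_u(0)\le\psi(x)\Gamma_u(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{onefirm}]
(i) A maximizer exists by Helly's selection theorem and dominated convergence.

Let $\mathbf e_i$ be the $i$th unit vector. Since $\hat g(z,a+\delta\mathbf e_i)-\hat g(z,a)\ge\delta\hat f_i(z,a+\delta\mathbf e_i)$, Lemma~\ref{exchange} yields
\[
\Gamma_x(a)-\Gamma_x(a+\delta\mathbf e_i)\ge\delta H_i(x,a+\delta\mathbf e_i).
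\]
The functions $H_i(x,\cdot)$ are monotone, so their Riemann sums along a staircase converge. Summing the inequality and using $\Gamma_x\ge0$ proves ``$\ge$'' in (\ref{path}).

Conversely, let $b$ be a step function that jumps from $a_{j-1}$ to $a_j$ at $z_j\ge x$. Join $a_{j-1}$ to $a_j$ by coordinate segments, forming a path $\gamma_j$. Then
\[
\int_x^{\ux}\hat g(z,b(z))\,\rho(dz)=\sum_j\int_{\gamma_j}\sum_i\biggl(\int_{z_j}^{\ux}\hat f_i(z,a)\,\rho(dz)\biggr)da_i
\le\sum_j\int_{\gamma_j}\sum_iH_i(x,a)\,da_i.
\]
A bounded monotone function is a uniform limit of monotone step functions, so (\ref{GD}) gives ``$\le$.''

(ii) If $\nu$ is moderate, the plans $\delta\lceil(\nu\wedge p)/\delta\rceil$ are simple, and their gains tend to $\J_x(\nu)$ as $\delta\to0$ and $p\to\infty$. Thus $G(x)$ is the supremum over simple plans. Lemma~\ref{upper} with $u=\lx$, together with (\ref{GD}), shows that
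\[
\psi(x)D(x)\le G(x)\le\psi(x)\lim_{u\downarrow\lx}D(u).
\]
This proves the claim when $D$ is constant on $(\lx,x]$. If no purchase is overdue, then $\hat g(z,a)\le a\cdot\hat f(z,0)\le0$ for all $z\le x$ and all $a$. Hence $D(u)\le D(x)$ for $u<x$, and $D$ is indeed constant there.

(iii) Split a simple plan as $\nu=\nu'+\nu''$, where $\nu'$ collects the jumps made when $X\ge x$ and $\nu''$ the others. By (\ref{DR}), $\J_x(\nu)\le\J_x(\nu')+\J_x(\nu'')$. Lemma~\ref{upper} with $u=x$ gives $\J_x(\nu')\le G^\uparrow(x)$. The two lemmas use only (\ref{DR}) and the integrability of bounded plans, so they also apply to $-X$. This gives $\J_x(\nu'')\le G^\downarrow(x)$.

Now let $f$ be nondecreasing in $y$. For $a\le a'$, (\ref{Delta}) shows that $r\Delta(y;a,a')$ is the $\rho$-mean over $(y,\ux)$ of a nondecreasing function. It is therefore nondecreasing in $y$. Consider a plan that moves from $a_{j-1}$ to $a_j$ at time $T_{y_j}$, where $x\ge y_1>\dots>y_q$. Put $p_j=\E_x\{e^{-rT_{y_j}}\}$ and $p_{q+1}=0$, so that $1\ge p_1\ge\dots\ge p_{q+1}$. The gain of this plan is
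\[
\sum_jp_j\Delta(y_j;a_{j-1},a_j)\le\sum_jp_j\Delta(x;a_{j-1},a_j)=\sum_j(p_j-p_{j+1})\Delta(x;0,a_j)\le G^\uparrow(x).
\]
Such plans approximate those in the definition of $G^\downarrow$. Hence $G^\downarrow(x)\le G^\uparrow(x)$.
\end{proof}

\subsection{Competing firms}

A game has in general no potential to maximize, so we now work with first-order conditions. Let $N\ge1$ be arbitrary.

\begin{assumption}\label{concave}
Each $g^\ell(y,\cdot)$ is concave in the vector of capacities owned by firm $\ell$.
\end{assumption}

This is automatic when each firm owns one good, of substitute type. The next lemma is standard (cf.\ \cite{BR,Steg}), and we include its short proof.

\begin{lemma}\label{FOC}
Under Assumptions~\ref{standing} and~\ref{concave}, a moderate plan $\nu$ is an equilibrium if and only if, for every $i$ and every stopping time $\tau$,
\begin{equation}\label{foc}
\nabla_i(\tau):=\E_x\biggl\{\int_\tau^\infty e^{-rt}f_i(X,\nu)\,dt\,\Big|\,\mathcal F_\tau\biggr\}\le0,
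\qquad
\E_x\biggl\{\int_0^\infty e^{-rt}f_i(X,\nu)\,\nu_i\,dt\biggr\}=0.
\end{equation}
\end{lemma}

\begin{proof}
For a moderate plan $\nu'$, let $\tau'(q):=\inf\{t\colon\nu'_i(t)>q\}$. By Fubini's theorem,
\begin{equation}\label{layer}
\E_x\biggl\{\int_0^\infty e^{-rt}f_i(X,\nu)\,\nu_i'\,dt\biggr\}=\int_0^\infty\E_x\{\nabla_i(\tau'(q))\}\,dq.
\end{equation}
Suppose that (\ref{foc}) holds. Then $\E_x\{\int_0^\infty e^{-rt}f_i(X,\nu)(\nu_i'-\nu_i)\,dt\}\le0$ for each $i$. By concavity no moderate deviation is profitable, and by truncation no deviation is.

Conversely, let $\nu$ be an equilibrium. Adding $\varepsilon\mathbf 1_A\mathbf 1_{\{t>\tau\}}$ to $\nu_i$, with $A\in\mathcal F_\tau$, and letting $\varepsilon\downarrow0$ gives $\nabla_i(\tau)\le0$. Replacing $\nu_i$ by $(1-\varepsilon)\nu_i$ shows that the second expression in (\ref{foc}) is nonnegative. It is nonpositive by (\ref{layer}).
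\end{proof}

For $b\in\B_x$, $z\ge x$ and $y\le z$, define
\[
\Lambda_i(z):=\int_z^{\ux}\hat f_i(w,b(w))\,\rho(dw),\qquad
K_i(y,z):=\int_y^z\hat f_i(w,b(z))\,\rho(dw)+\Lambda_i(z),
\]
and put $\Lambda_i(\ux)=0$. Since $\rho((z,\ux))=1/(r\psi(z))$, system (\ref{intro2}) reads
\begin{equation}\label{system}
\Lambda_i\le0\ \text{ on }[x,\ux),\qquad\Lambda_i=0\ \text{ on }\operatorname{supp}db_i,\qquad i=1,\dots,n.
\end{equation}

\begin{theorem}\label{game}
Let Assumptions~\ref{standing} and~\ref{concave} hold, and fix $x\in\I$.
\begin{enumerate}
\item[(i)] System (\ref{system}) has a solution $b\in\B_x$.
\item[(ii)] For $b\in\B_x$, the plan $b(M)$ is an equilibrium if and only if $b$ solves (\ref{system}) and $K_i(y,z)\le0$ for all $i$, all $z>x$ and all $y\le z$.
\item[(iii)] Suppose that every good is of substitute type or of complement type, and let $b$ solve (\ref{system}). Then $b(M)$ is an equilibrium if and only if every good $i$ that is not of complement type satisfies
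\begin{equation}\label{start}
\int_y^x\hat f_i(w,b(x+))\,\rho(dw)+\Lambda_i(x)\le0\qquad\text{for all }y<x.
\end{equation}
In particular, $b(M)$ is an equilibrium if no purchase of these goods is overdue at $x$.
\item[(iv)] Suppose that
\begin{equation}\label{rosen}
\bigl(f(y,a)-f(y,a')\bigr)\cdot(a-a')<0\qquad\text{for all }y\text{ and all }a\ne a'.
\end{equation}
Then there is at most one equilibrium, and (\ref{system}) has exactly one solution in $\B_x$. This solution is continuous on $(x,\ux)$, and also at $x$ if $\hat f(x,0)\le0$. Moreover, $\hat f_i(z,b(z))=0$ at every $z\in(x,\ux)$ with $\Lambda_i(z)=0$.
\end{enumerate}
\end{theorem}

Condition (\ref{rosen}) is due to Rosen \cite{Ros}. For one firm it is strict concavity. Parts (i)--(iii) do not need it.

\begin{proof}
By Fubini's theorem, for $b,b'\in\B_x$,
\begin{equation}\label{parts}
\int_x^{\ux}\hat f_i(z,b(z))\,b_i'(z)\,\rho(dz)=\int_{[x,\ux)}\Lambda_i\,db_i',
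\end{equation}
where $\Lambda_i$ is computed from $b$.

(i) By Helly's theorem, $\B_x$ is a compact convex subset of $L^1(B^{-1}d\rho;\R^n)$. The function
\[
\Phi(b,b'):=\int_x^{\ux}\hat f(z,b(z))\cdot\bigl(b'(z)-b(z)\bigr)\,\rho(dz)
\]
is continuous in $b$, affine in $b'$, and zero on the diagonal. Ky Fan's minimax inequality \cite{Fan} states that for such a function there is a $b$ with $\Phi(b,b')\le0$ for all $b'\in\B_x$.

Fix $i$ and $z\ge x$. Obtain $b'$ from $b$ by replacing $b_i$ with $(b_i+\varepsilon\mathbf 1_{(z,\ux)})\wedge B$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we find
\[
\int_z^{\ux}\hat f_i(w,b(w))\mathbf 1_{\{b_i(w)<B(w)\}}\,\rho(dw)\le0.
\]
Where $b_i(w)=B(w)$, Assumption~\ref{standing} gives $\hat f_i(w,b(w))\le0$. Thus $\Lambda_i(z)\le0$. Replacing $b_i$ by $0$ instead, and using (\ref{parts}), gives $\int\Lambda_i\,db_i\ge0$. Since $\Lambda_i$ is continuous and nonpositive, it vanishes on $\operatorname{supp}db_i$.

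(ii) Let $\nu=b(M)$. The strong Markov property and (\ref{law}) give
\begin{equation}\label{grad}
\nabla_i(\tau)=e^{-r\tau}\psi(X(\tau))\,K_i\bigl(X(\tau),M(\tau)\bigr)\qquad\text{on }\{\tau<\infty\}.
\end{equation}
By (\ref{law}) and (\ref{parts}), the second condition in (\ref{foc}) is $\int\Lambda_i\,db_i=0$. Almost surely $M(t)>x$ for all $t>0$, and $K_i(x,x)=\Lambda_i(x)$. Sufficiency now follows from Lemma~\ref{FOC}.

Conversely, if $b(M)$ is an equilibrium, then $K_i(X(t),M(t))\le0$ a.s.\ for each $t$. By (\ref{law}), $K_i(y,z)\le0$ for $m\otimes s$-almost all $(y,z)$ with $y<z$ and $z>x$. The function $K_i$ is continuous in $y$ and left-continuous in $z$, so the inequality holds for all $y\le z$ and $z>x$. Since $\Lambda_i(z)=K_i(z,z)$ is continuous, (\ref{system}) follows.

(iii) Condition (\ref{start}) is the limit of $K_i(y,z)\le0$ as $z\downarrow x$, so it is necessary. For sufficiency we check the inequalities in (ii).

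Let $i$ be of substitute type and satisfy (\ref{start}), and let $z>x$. Then $\hat f_i(w,b(z))\le\hat f_i(w,b(w))$ for $x\le w\le z$. Hence
\[
K_i(y,z)\le\Lambda_i(y)\le0\qquad\text{for }x\le y\le z.
\]
For $y<x$, we also use $b(z)\ge b(x+)$ and find that $K_i(y,z)$ is at most the left-hand side of (\ref{start}).

Let $i$ be of complement type, and put $F(z):=\hat f_i(z,b(z))$. We claim that $F\le0$ on $(x,\ux)$. Suppose that $F(z_0)>0$. By left-continuity $F>0$ on some $(z_0-\varepsilon,z_0]$, so $\Lambda_i(z_0)<\Lambda_i(z_0-\varepsilon)\le0$. Let $z_1\le\ux$ be the first zero of $\Lambda_i$ after $z_0$. By (\ref{system}), $b_i$ is constant on $[z_0,z_1)$. Thus $F$ is nondecreasing there, and hence positive. Then $\Lambda_i(z_0)=\int_{z_0}^{z_1}F\,d\rho>0$, a contradiction. It follows that $\hat f_i(w,b(z))\le F(z)\le0$ for $w\le z$, and so $K_i(y,z)\le0$.

Finally, if $i$ is of substitute type and (\ref{W}) holds, then $\hat f_i(w,b(x+))\le\hat f_i(w,0)\le0$ for $w\le x$. This gives (\ref{start}).

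(iv) Let $\nu$ and $\nu'$ be equilibria. By (\ref{foc}) and (\ref{layer}),
\[
\E_x\biggl\{\int_0^\infty e^{-rt}\bigl(f(X,\nu)-f(X,\nu')\bigr)\cdot(\nu-\nu')\,dt\biggr\}\ge0.
\]
By (\ref{rosen}) and left-continuity, $\nu=\nu'$. The function $\hat f$ also satisfies (\ref{rosen}), and the same argument with (\ref{parts}) gives uniqueness for (\ref{system}).

Let $z>x$ be a zero of $\Lambda_i$. It is a maximum point, so
\begin{equation}\label{sides}
\hat f_i(z,b(z))\le0\le\hat f_i(z,b(z+)).
\end{equation}
This applies to every coordinate of $b$ that jumps at $z$. Therefore
\[
\bigl(\hat f(z,b(z+))-\hat f(z,b(z))\bigr)\cdot\bigl(b(z+)-b(z)\bigr)\ge0,
\]
and $b(z+)=b(z)$. The argument also works at $z=x$ if $\hat f(x,0)\le0$. The last assertion follows from (\ref{sides}).
\end{proof}

\begin{remark}
For a good of complement type we found $F\le0$, and (\ref{parts}) gives $\int Fb_i\,d\rho=0$. By left-continuity, $\hat f_i(z,b(z))=0$ wherever $b_i(z)>0$. Thus (\ref{intro2}) is an equality from the first purchase of that good onwards. If $n=1$ and the marginal profit increases with the state, the good is of complement type. We then recover the equation of \cite{Fer}, for every initial state.
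\end{remark}

Theorem~\ref{game}(iii) allows some firms to regard all other capacities as substitutes while the rest regard them as complements. It excludes a good that has both a substitute and a complement. The next result shows that this exclusion is needed, for every diffusion with $\psi(\lx+)=0$.

\begin{proposition}\label{mixed}
Suppose that $\psi(\lx+)=0$, and fix $x\in\I$. There is a one-firm problem with three goods, satisfying Assumption~\ref{standing}, in which $g(y,\cdot)$ is quadratic and strictly concave, $f$ is nondecreasing in $y$, no purchase is overdue at $x$, and no plan $b(M)$ with $b\in\B_x$ is optimal.
\end{proposition}

\begin{proof}
Choose $z_1>x$. Take continuous nondecreasing $h_2,h_3\colon\I\to[0,1]$ that are positive exactly on $(x,\ux)$ and on $(z_1,\ux)$, respectively. For $L>0$ and $C>1+L^2$, the function
\[
g(y,a):=a_1(a_2-La_3)-\tfrac12a_1^2+C\sum_{j=2,3}\bigl(h_j(y)a_j-\tfrac12a_j^2\bigr)
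\]
is strictly concave in $a$. Assumption~\ref{standing} holds with $B=C/(C-1)$, and $\hat f(z,0)=0$ for $z\le x$.

Let $b=(0,\hat h_2,\hat h_3)$. Then $\Lambda_2=\Lambda_3=0$ and $\Lambda_1(z)=\int_z^{\ux}(\hat h_2-L\hat h_3)\,d\rho$. The $\rho$-mean of $\hat h_3$ over $(z,\ux)$ is nondecreasing in $z$ and positive at $z=x$. Hence $\Lambda_1\le0$ for large $L$, and $b$ is then the unique solution of (\ref{system}). However,
\[
K_1(y,z_1)=\frac{\hat h_2(z_1)}{r}\biggl(\frac1{\psi(y)}-\frac1{\psi(z_1)}\biggr)+\Lambda_1(z_1)\longrightarrow+\infty\qquad\text{as }y\downarrow\lx.
\]
The claim follows from Theorem~\ref{game}(ii).
\end{proof}

\section{Explicit results}\label{examples}

We apply the theory to two models. In each we first allow a general diffusion and then specialize to a geometric Brownian motion with drift $\mu<r$. For the latter, $\psi(x)=x^\gamma$ with $\gamma>1$, and we put $\eta:=\gamma(r-\mu)/(\gamma-1)$.

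\subsection{Cournot competition with different investment costs}

Let $\I\subseteq(0,\infty)$ and $\E_x\{\int_0^\infty e^{-rt}X(t)\,dt\}<\infty$ for all $x$. Each of $N$ firms owns one good and starts with no capacity. The output price is $y(1-\sum_ja_j)$ and the investment costs are $0<k_1\le\dots\le k_N$. Then
\[
f_i(y,a)=y\Bigl(1-\sum_ja_j-a_i\Bigr)-rk_i.
\]
All goods are of substitute type, (\ref{rosen}) holds, and Assumption~\ref{standing} holds with $B=1$.

Let $\xi=\hat h$ for $h(y)=y$, and put $\theta:=r/\xi$. The function $\theta$ is continuous and strictly decreasing. We assume that $\theta(\ux-)=0$. No purchase is overdue at $x$ exactly when $k_1\theta(x)\ge1$. Write
\[
S(i,e):=\sum_{j=i}^e(k_j-k_i),\qquad\omega(dz):=\xi(z)\rho(dz).
\]

\begin{proposition}\label{cournot}
Let $k_1\theta(x)\ge1$. The game has a unique equilibrium, and it has the form $b(M)$. With $P:=1-\sum_jb_j$ and $d_i:=P-k_i\theta$, there are thresholds $\beta_i\in(x,\ux]$ such that
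\begin{equation}\label{window}
b_i(z)=d_i(z\wedge\beta_i)^+.
\end{equation}
All firms enter, at levels $\alpha_1\le\dots\le\alpha_N<\ux$. If $S(i,N)\le k_i$, one can take $\beta_i=\ux$. Otherwise, let $e_i$ be the least $e$ with $S(i,e)>k_i$. Then firm $i$ stops investing for good at a level $\beta_i\le\alpha_{e_i}$, and
\begin{equation}\label{area}
\int_{\beta_i}^{\ux}\bigl(d_i(z)-d_i(\beta_i)\bigr)\,\omega(dz)=0.
\end{equation}
In this case $\hat f_i(z,b(z))>0$ at some levels $z>\beta_i$.
\end{proposition}

Given the thresholds, (\ref{window}) determines $b$ as a piecewise affine function of $\theta$. The last assertion means that firm $i$ abstains at record levels where it would invest if the capacities of its rivals were frozen.

\begin{proof}
By Theorem~\ref{game}, the unique equilibrium is $b(M)$ with $b$ continuous on $[x,\ux)$. We have $\Lambda_i(z)=\int_z^{\ux}(d_i-b_i)\,d\omega$, and $b_i=d_i$ at the zeros of $\Lambda_i$ in $(x,\ux)$. Let $\alpha_i:=\inf\{z\colon b_i(z)>0\}$, with $\inf\emptyset=\ux$. Then $\Lambda_i(\alpha_i)=0$.

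\emph{Step 1: the order of entry.} Suppose that $i<j$ and $\alpha_j<\alpha_i$. Then
\[
\int_{\alpha_j}^{\alpha_i}d_i\,d\omega=\Lambda_i(\alpha_j)\le0,\qquad
\int_{\alpha_j}^{\alpha_i}d_j\,d\omega=\int_{\alpha_j}^{\alpha_i}b_j\,d\omega-\Lambda_j(\alpha_i)>0.
\]
This contradicts $d_i\ge d_j$.

Next, $P(x)=1$, and $P=b_j+k_j\theta>0$ at the points of $\operatorname{supp}db_j$ above $x$. Either $P$ is eventually equal to a positive constant, or some $\operatorname{supp}db_j$ accumulates at $\ux$ and $P(\ux-)\ge b_j(\ux-)>0$. In both cases $d_N>0$ near $\ux$. Since $\Lambda_N\le0$, the function $b_N$ cannot vanish identically. So $\alpha_N<\ux$.

\emph{Step 2: if $i<j$, $z>\alpha_j$ and $\Lambda_i(z)=0$, then $\Lambda_j(z)=0$.} Suppose not, and let $(u,v)$ be the component of $\{\Lambda_j<0\}$ that contains $z$. Then $\Lambda_j(u)=\Lambda_j(v)=0$ and $b_j$ is constant on $(u,v)$. Hence the $\omega$-mean of $d_j$ over $(u,z)$ exceeds its mean over $(z,v)$. The same is true of $d_i=d_j+(k_j-k_i)\theta$, because $\theta$ decreases. But $\Lambda_i\le0=\Lambda_i(z)$ implies that the mean of $d_i$ is at most $b_i(z)$ over $(u,z)$ and at least $b_i(z)$ over $(z,v)$. This is a contradiction.

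\emph{Step 3: slopes.} We have $b_j=P-k_j\theta$ on $\operatorname{supp}db_j$, and $P$ is nonincreasing. Therefore $b_j$ is $k_j$-Lipschitz as a function of $-\theta$. Derivatives and null sets in this step refer to that variable. Put $p:=-P'$ and $A(z):=\{j\colon z>\alpha_j,\ \Lambda_j(z)=0\}$. Almost everywhere, $b_j'=k_j-p$ for $j\in A$ and $b_j'=0$ otherwise. Thus
\begin{equation}\label{slope}
p=\sum_{j\in A}(k_j-p),\qquad\text{and every term is nonnegative.}
\end{equation}
Let $\zeta_i=\alpha_{e_i}$ if $S(i,N)>k_i$. Otherwise let $\zeta_i=\ux$ and $e_i=N+1$.

Suppose that $p>k_i$ at a point $z<\zeta_i$ where (\ref{slope}) holds. Every $j\in A$ then satisfies $i<j<e_i$, so $p\le S(i,e_i-1)\le k_i$, which is absurd. Hence $d_i$ is nondecreasing on $[x,\zeta_i)$.

Suppose that $i\in A$ at a point $z>\zeta_i$ where (\ref{slope}) holds. By Steps 1 and 2, $A$ contains $i,\dots,e_i$. Then
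\[
k_i\ge p\ge\sum_{j=i}^{e_i}(k_j-p)\ge S(i,e_i)>k_i,
\]
which is again absurd. Hence $b_i$ is constant on $(\zeta_i,\ux)$.

\emph{Step 4: conclusion.} Put $\beta_i=\ux$ if $\zeta_i=\ux$, and $\beta_i=\max\operatorname{supp}db_i\le\zeta_i$ otherwise. In both cases $\Lambda_i(\beta_i)=0$. For $x\le z<\alpha_i$ we have $d_i(z)\le d_i(\alpha_i)=0$.

Suppose that $\{\Lambda_i<0\}$ has a component $(u,v)\subseteq(\alpha_i,\beta_i)$. On it $b_i$ is constant and $d_i$ is nondecreasing. Also $u>\alpha_i$, so $d_i(u)=b_i(u)$. Then $\Lambda_i(z)=\int_z^v(d_i-b_i)\,d\omega\ge0$ on $(u,v)$, a contradiction. Thus $\Lambda_i=0$ and $b_i=d_i$ on $(\alpha_i,\beta_i)$. This proves (\ref{window}) and (\ref{area}).

If $\zeta_i<\ux$, Step 3 shows that $\Lambda_i$ does not vanish identically beyond $\zeta_i$. So $d_i-b_i$ is not identically zero on $(\beta_i,\ux)$, and by (\ref{area}) it takes positive values.
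\end{proof}

For geometric Brownian motion, (\ref{law}) gives $\theta(z)=\eta/z$. If $N=2$ and $k_2\le2k_1$, then (\ref{window}) holds with $\beta_1=\beta_2=\infty$. The remaining duopoly case also has a closed form.

\begin{proposition}
Let $X$ be a geometric Brownian motion with $\mu<r$. Let $N=2$, $k_2>2k_1$ and $x\le\eta k_1$. Put
\[
\lambda:=(2k_1/k_2)^{1/\gamma},\qquad\beta_1:=\eta(2\lambda k_2-k_1),\qquad\alpha_2:=\beta_1/\lambda>\beta_1.
\]
The unique equilibrium is $b(M)$, where
\[
b_1(z)=\frac12\biggl(1-\frac{\eta k_1}{z\wedge\beta_1}\biggr)^+,\qquad
b_2(z)=\frac{\eta k_2}2\biggl(\frac1{\alpha_2}-\frac1z\biggr)^+.
\]
\end{proposition}

\begin{proof}
Let $\beta_1\le\alpha_2$ be the thresholds of Proposition~\ref{cournot}. The expressions for $b_1$ and $b_2$ follow from (\ref{window}), and it remains to compute the thresholds. Write $\theta_1=\theta(\beta_1)$ and $\theta_2=\theta(\alpha_2)$. For $z>\beta_1$,
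\[
d_1(z)-d_1(\beta_1)=k_1(\theta_1-\theta(z))-\tfrac12k_2(\theta_2-\theta(z))^+.
\]
In the variable $\theta$, the measure $\omega$ is proportional to $\theta^{\gamma-2}d\theta$. So (\ref{area}) becomes $2k_1\theta_1^\gamma=k_2\theta_2^\gamma$, that is, $\theta_2=\lambda\theta_1$. The entry condition $d_2(\alpha_2)=0$ reads $2k_2\theta_2=1+k_1\theta_1$. These two equations give the stated values.
\end{proof}

The cheaper firm thus stops expanding strictly before its rival enters, and nobody invests while the record lies between $\beta_1$ and $\alpha_2$.

\begin{remark}\label{overdue}
The hypothesis on the initial state cannot be dropped. Take $N=2$, $k_2>2k_1$ and any diffusion as above. Let $\tilde\theta$ be the $\omega$-mean of $\theta$ over $(x,\ux)$, and on $(x,\ux)$ put
\[
b_1=\tfrac13\bigl(1+(k_2-2k_1)\tilde\theta\bigr),\qquad b_2=\tfrac12(1-b_1-k_2\theta).
\]
If $x$ is close to $\ux$, then $b\in\B_x$. Along $b$ we have $\hat f_2=0$ and $\hat f_1=\frac12(k_2-2k_1)(\theta-\tilde\theta)\xi$. Hence $b$ is the unique solution of (\ref{system}), with $\Lambda_1(x)=0$ and $\hat f_1(x,b(x+))>0$. So (\ref{start}) fails for $y$ near $x$, and no equilibrium is a function of $M$. Since $f$ is the gradient of a strictly concave function, the same example serves for one firm.
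\end{remark}

\subsection{Portfolios of indivisible projects}

Let one firm hold $n$ projects, each of which can be started once and never stopped. Let $g(y,S)$ be the net profit flow from the set $S$ of started projects, with $g(y,\emptyset)=0$. In place of Assumption~\ref{standing}, suppose that $g$ is continuous in $y$ and that $\E_x\{\int_0^\infty e^{-rt}|g(X(t),S)|\,dt\}<\infty$ for all $x$ and $S$. Dynamic programming leads to one stopping problem for each proper subset of the projects. A \emph{trigger plan} instead starts project $i$ at $T_{z_i}$, for fixed levels $z_i\in[x,\ux]$.

\begin{proposition}\label{projects}
Let $g(y,\cdot)$ be submodular for every $y$.
\begin{enumerate}
\item[(i)] If $\hat g(z,\{i\})\le0$ for all $i$ and all $z\le x$, then a trigger plan is optimal, and
\[
G(x)=\psi(x)\max_{(i_1,\dots,i_q)}\ \sum_{j=1}^q\ \sup_{y\ge x}\int_y^{\ux}\bigl[\hat g(z,S_j)-\hat g(z,S_{j-1})\bigr]\rho(dz).
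\]
The maximum is over ordered lists of distinct projects, and $S_j=\{i_1,\dots,i_j\}$.
\item[(ii)] If all marginal flows $g(y,S\cup\{i\})-g(y,S)$ are nondecreasing in $y$, then from every $x$ the best trigger plan earns at least $G(x)/2$. The constant $1/2$ cannot be improved.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify sets with points of $\{0,1\}^n$. Submodularity is (\ref{DR}) on this set, and every plan is simple. Lemmas~\ref{exchange} and~\ref{upper} hold with the same proofs if we require $a+b(z)\in\{0,1\}^n$ in the definition of $\Gamma_u(a)$. The proofs of Theorem~\ref{onefirm}(ii) and (iii) then apply, and a best trigger plan exists because $[x,\ux]^n$ is compact.

In the formula of (i), ``$\ge$'' follows by summing Lemma~\ref{exchange} along the list. The opposite inequality follows by listing the projects of a best trigger plan in the order of their triggers.

It remains to show that $1/2$ is optimal. Let $X$ be a Brownian motion with drift $-v<0$, and let $x=0$. Project 1 yields the constant flow $r$. Project 2 yields a bounded, continuous, nondecreasing flow $h$, which is negative on $(-\infty,1]$ and eventually positive. Its optimal trigger is some $\beta>1$, and we scale $h$ so that its option value at $0$ is $1$. Running both projects costs an additional flow $\max(r,\sup h)$. A second project then never adds value, so the best trigger plan earns $1$.

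Now start project 1 at $T_{-1}$ or project 2 at $T_\beta$, whichever comes first. This earns at least
\[
\biggl(\E_0\{e^{-rT_{-1}}\}-\frac{\psi(0)}{\psi(1)}\biggr)+\biggl(1-\frac{\psi(-1)}{\psi(0)}\biggr).
\]
Here $\psi(y)=e^{(v+\sqrt{v^2+2r})y}$ and $\E_0\{e^{-rT_{-1}}\}=e^{v-\sqrt{v^2+2r}}$. The bound tends to $2$ as $v\to\infty$.
\end{proof}

For example, let $X$ be a geometric Brownian motion and $g(y,S)=y\,R(S)-r\sum_{i\in S}k_i$, where $k_i>0$, $R$ is submodular and $R(\emptyset)=0$. If $xR(\{i\})\le\eta k_i$ for all $i$, Proposition~\ref{projects} gives
\[
G(x)=\frac{(x/\eta)^\gamma}{\gamma-1}\ \max_{(i_1,\dots,i_q)}\ \sum_{j=1}^q\frac{\bigl[(R(S_j)-R(S_{j-1}))^+\bigr]^\gamma}{k_{i_j}^{\gamma-1}}.
\]

\end{document}
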